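# Matrix Fréchet–Hoeffding Bounds from a Common Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the eigenvalue bounds of Auerbach and Cai (2022) on the joint distribution of potential outcomes for pairs of agents. The bounds are limits of sums formed from the $R$ dominant eigenvalues of two outcome functions. I give a short proof for both finite and infinite populations. The idea is to move the two functions into one $R$-dimensional space while keeping all $R$ eigenvalues and the first half of the eigenfunctions. The sums that define the bounds are then unchanged, and a telescoping argument finishes the proof. The only outside ingredient beyond elementary Hilbert space facts is the spectral theorem.

## 1 Introduction

Suppose a regulator changes the rules of one interbank market and leaves a comparable market alone. She sees who lends to whom in each market. She does not know which bank in the first market is the counterpart of which bank in the second.

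What fraction of lending relationships would exist under both sets of rules? Proposition 1 of Auerbach and Cai (2022), henceforth AC, bounds this fraction using the eigenvalues of the two networks (see also Auerbach and Cai 2023). It extends the bounds of Hoeffding (1940) and Fréchet (1951) to outcome matrices. This note gives a simpler proof.

Section 2 reviews the model and the related trace inequalities for matrices (von Neumann 1937; Hoffman and Wielandt 1953; Richter 1958; Mirsky 1959) and for operators (Bhatia and Elsner 1994; Dirr and vom Ende 2020; Kwak 2026). Section 3 states the proposition. Section 4 sketches the new argument and compares it with earlier ones. Section 5 gives extensions and Section 6 concludes. The complete proof is in Appendix Sections A.1 and A.2.

### 1.1 A motivating example

Take two agents whose binary outcome matrices under the two treatments are
$$\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
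After division by the number of agents, the eigenvalues are $(\frac12,\frac12)$ and $(\frac12,-\frac12)$. AC multiply the sorted lists term by term, which bounds the fraction of common links by $\frac14-\frac14=0$. The usual operator inequality matches positive and negative eigenvalues separately, pads with zeros, and gives only $\frac14$. So AC's sums can pair eigenvalues of opposite sign, and a proof of their result has to account for such pairs.

## 2 Review of the setting

### 2.1 Model and econometric problem

Agents have types in $[0,1]$. The potential outcomes under treatment $t\in\{0,1\}$ are given by a bounded symmetric measurable function $Y_t^*:[0,1]^2\to\mathbb R$. The researcher observes a function $Y_t$ of the same kind with
$$Y_t(\pi_t(u),\pi_t(v))=Y_t^*(u,v),$$
where $\pi_t:[0,1]\to[0,1]$ is an unknown measure preserving map, not necessarily invertible. In a finite population of size $N$, the interval $[0,1]$ is cut into $N$ equal subintervals and $Y_t^*$ is constant on the product of any two of them.

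The parameter of interest is the distribution of potential outcomes
$$F(y_1,y_0)=\iint \mathbf 1\{Y_1^*(u,v)\le y_1\}\,\mathbf 1\{Y_0^*(u,v)\le y_0\}\,du\,dv .$$

### 2.2 Some standard results

For symmetric $R\times R$ matrices $A$ and $B$ with eigenvalues $a_1\ge\dots\ge a_R$ and $b_1\ge\dots\ge b_R$,
$$\sum_r a_rb_{R-r+1}\le \operatorname{tr}(AB)\le\sum_r a_rb_r. \tag{1}$$
Hoffman and Wielandt (1953) derive an equivalent statement from Birkhoff's theorem. Elementary proofs go back to Richter (1958) and Mirsky (1959). Finke, Burkard and Rendl (1987) apply (1) to the quadratic assignment problem.

Bhatia and Elsner (1994) extend the Hoffman–Wielandt inequality to Hilbert–Schmidt operators. The operator form of (1), with the two signs matched separately, is Theorem 3.4 of Dirr and vom Ende (2020). The most direct argument I know for that form is in Lemma 10.4.4 of Kwak (2026). None of these results is assumed below.

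## 3 The bounds

The eigenvalues of a function on $[0,1]^2$ are those of its integral operator, counted with multiplicity. Take the $R$ eigenvalues of $\mathbf 1\{Y_t\le y_t\}$ that are largest in absolute value and sort them as $\lambda_{1t}\ge\dots\ge\lambda_{Rt}$. The labels depend on $R$. Define
$$L_R=\sum_{r=1}^R\lambda_{r1}\lambda_{(R-r+1)0},\qquad U_R=\sum_{r=1}^R\lambda_{r1}\lambda_{r0},\qquad m_{tR}=\sum_{r=1}^R\lambda_{rt}^2. \tag{2}$$
For an infinite population, $L$, $U$ and $m_t$ denote the limits as $R\to\infty$. For a population of size $N$, they denote the values at $R=N$.

**Proposition 1 (Auerbach and Cai):** For every $(y_1,y_0)\in\mathbb R^2$,
$$\max(m_1+m_0-1,\;L,\;0)\;\le\; F(y_1,y_0)\;\le\;\min(m_1,\;m_0,\;U).$$

The proof also verifies that the limits exist and do not depend on how ties in absolute value are broken.

## 4 Sketch and discussion of the proof

Write $f_t=\mathbf 1\{Y_t^*\le y_t\}$, so that $F=\iint f_1f_0$. The bounds that do not involve $L$ or $U$ come from integrating pointwise inequalities. The substance of the proposition is $L\le F\le U$.

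### 4.1 Finite populations

Here the claim is (1), which can be read as a statement about a matching market. Buyer $r$ values item $s$ at $a_rb_s$. The squared inner products of the eigenvectors form a fractional matching with total value $\operatorname{tr}(AB)$. A telescoping sum gives prices at which every buyer $r$ weakly prefers item $r$. Total payments are the same in every matching, so the sorted matching has the highest value. This is the familiar dual argument for assortative matching (Koopmans and Beckmann 1957; Shapley and Shubik 1971; Becker 1973).

### 4.2 Infinite populations

The first $R$ eigenfunctions of $f_1$ and of $f_0$ generally span different spaces, so (1) does not apply to them. But the first $\lfloor R/2\rfloor$ eigenfunctions of both fit in a single space of dimension $R$. Complete each half to a basis of that space, and *attach the remaining eigenvalues to the new basis vectors*. Only the tail of each spectral expansion is disturbed, so the new functions converge to $f_1$ and $f_0$. Applied to them, (1) has exactly $L_R$ on the left and $U_R$ on the right.

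### 4.3 Discussion

AC approximate $f_t$ by histograms using Lusin's theorem. They bound the histograms using Birkhoff's theorem and the rearrangement inequality. Since a histogram has different eigenvalues from $f_t$, they then need an eigenvalue perturbation theorem and uniform control of spectral tails. The argument here uses none of these.

The operator route, as in Kwak (2026), first proves a trace inequality for positive operators and then splits each operator into positive and negative parts. Reaching Proposition 1 from there takes two further steps. One must identify the resulting series with the limits of the re-sorted sums (2). One must also recover the stronger finite population bound seen in Section 1.1. The argument here never separates signs and never forms a second series, and its first lemma already is the finite population bound.

Inequality (1) is classical, and the price argument for it is about as long as the known proofs by summation by parts. Placing two finite rank operators in a common finite dimensional space is also known. Dirr and vom Ende (2020, Lemma 3.1), for instance, do so and fill the spare dimensions with zeros. What this note adds is to fix the dimension at $R$ and fill the spare dimensions with the next eigenvalues. That choice removes the extra steps.

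## 5 Extensions

### 5.1 Treatment effects

AC's next two propositions follow quickly; see Appendix Sections A.3 and A.4. The first is an analog of the bounds of Makarov (1982) for $\Delta(y)=\iint\mathbf 1\{Y_1^*-Y_0^*\le y\}$.

**Proposition 2 (Auerbach and Cai):** For every $y\in\mathbb R$,
$$\sup_{y_1-y_0=y}\max(m_1-m_0,\,m_1-U,\,0)\le\Delta(y)\le1+\inf_{y_1-y_0=y}\min(m_1-m_0,\,U-m_0,\,0).$$

Now let $\sigma_{1t}\ge\dots\ge\sigma_{Rt}$ be the $R$ eigenvalues of $Y_t$ that are largest in absolute value, and let $\{\psi_r\}$ be an orthonormal basis of $L^2[0,1]$. The spectral treatment effect $STE$ is the limit of
$$S_R(u,v)=\sum_{r=1}^R(\sigma_{r1}-\sigma_{r0})\psi_r(u)\psi_r(v),$$
whenever that limit exists almost everywhere or in $L^2$.

**Proposition 3 (Auerbach and Cai):** $\iint STE^2\le\iint(Y_1^*-Y_0^*)^2$.

### 5.2 Using finitely many eigenvalues

Lemma 2 below gives $L_R-\varepsilon_R\le F\le U_R+\varepsilon_R$ for every $R$. The error $\varepsilon_R$ can be computed from the leading $\lfloor R/2\rfloor$ eigenvalues and the masses $\iint\mathbf 1\{Y_t\le y_t\}$. Valid bounds therefore do not require the whole spectrum.

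## 6 Conclusion

The matrix Fréchet–Hoeffding bounds follow from a finite matching inequality and a dimension count. Because the approximation preserves the eigenvalues that appear in the bounds, passing to an infinite population takes only the Cauchy–Schwarz inequality.

## A Appendix: proof of Propositions 1–3

### A.1 Definitions and lemmas

#### A.1.1 Spectral expansions

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the real $L^2$ inner product and norm on $[0,1]$ or $[0,1]^2$. Let $(\phi\otimes\phi)(u,v)=\phi(u)\phi(v)$, so that $\langle\phi\otimes\phi,\psi\otimes\psi\rangle=\langle\phi,\psi\rangle^2$.

The spectral theorem (Riesz and Sz.-Nagy 1955, Chapter VI) says that a symmetric $f_t\in L^2([0,1]^2)$ has an $L^2$-convergent expansion
$$f_t=\sum_{r=1}^\infty\mu_{rt}\,\phi_{rt}\otimes\phi_{rt},\qquad |\mu_{1t}|\ge|\mu_{2t}|\ge\cdots, \tag{3}$$
with $\{\phi_{rt}\}_r$ orthonormal. In any such expansion the $\mu_{rt}$ are the nonzero eigenvalues, followed by zeros if there are only finitely many, and $\|f_t\|^2=\sum_r\mu_{rt}^2$.

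Let $f_1$ and $f_0$ be any two such functions. Sort $\mu_{1t},\dots,\mu_{Rt}$ into $\lambda_{1t}\ge\dots\ge\lambda_{Rt}$ and define $L_R$ and $U_R$ by (2). Set
$$\tau_t=\Big(\sum_{r>R/2}\mu_{rt}^2\Big)^{1/2},\qquad \varepsilon_R=2\tau_1\|f_0\|+2\tau_0\|f_1\|.$$
Then $\varepsilon_R\to0$ as $R\to\infty$.

#### A.1.2 Lemmas

**Lemma 1:** Let $\{e_{r1}\}_{r\le R}$ and $\{e_{r0}\}_{r\le R}$ be orthonormal bases of the same subspace of $L^2[0,1]$, and let $g_t=\sum_{r\le R}\mu_{rt}\,e_{rt}\otimes e_{rt}$. Then $L_R\le\langle g_1,g_0\rangle\le U_R$.

**Proof of Lemma 1:** Reorder the bases so that the coefficients of $g_1$ and $g_0$ are $a_r=\lambda_{r1}$ and $b_r=\lambda_{r0}$. Then $\langle g_1,g_0\rangle=\sum_{r,s}a_rb_sW_{rs}$, where $W_{rs}=\langle e_{r1},e_{s0}\rangle^2\geq 0$. Every row and column of $W$ sums to one by Parseval's identity.

Define prices $p_s=\sum_{k=s}^{R-1}a_k(b_k-b_{k+1})$. When $s$ increases to $s+1$, the quantity $a_rb_s-p_s$ changes by $(a_s-a_r)(b_s-b_{s+1})$. This change is nonnegative for $s<r$ and nonpositive for $s\ge r$. Hence
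$$a_rb_s-p_s\le a_rb_r-p_r\qquad\text{for all } r,s.$$
Multiply by $W_{rs}$ and sum. The prices cancel, leaving $\langle g_1,g_0\rangle\le U_R$. Replacing $g_0$ by $-g_0$ gives the lower bound. $\square$

**Lemma 2:** For every $R$, $\;L_R-\varepsilon_R\le\langle f_1,f_0\rangle\le U_R+\varepsilon_R$. Moreover, $L_R$ and $U_R$ converge.

**Proof of Lemma 2:** There are at most $R$ functions $\phi_{rt}$ with $r\le R/2$ and $t\in\{0,1\}$, so they lie in a subspace $V$ of dimension $R$. For each $t$, extend $\{\phi_{rt}\}_{r\le R/2}$ to an orthonormal basis $\{e_{rt}\}_{r\le R}$ of $V$ and form $g_t$ as in Lemma 1.

The expansions of $f_t$ and $g_t$ agree for $r\le R/2$, and the remainder of each has norm at most $\tau_t$. So $\|f_t-g_t\|\le2\tau_t$. Since also $\|g_1\|\le\|f_1\|$, Cauchy–Schwarz gives
$$|\langle f_1,f_0\rangle-\langle g_1,g_0\rangle|\le\|f_1-g_1\|\,\|f_0\|+\|g_1\|\,\|f_0-g_0\|\le\varepsilon_R.$$
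The inequalities now follow from Lemma 1.

For convergence, hold the $\mu_{rt}$ fixed and let $M$ be the supremum of $\langle f_1,f_0\rangle$ over all choices of orthonormal sequences in (3). The inequality just proved gives $M\le U_R+\varepsilon_R$. Using one sequence for both functions, with its first $R$ members permuted so as to align the sorted coefficients, gives
$$M\ge U_R+\sum_{r>R}\mu_{r1}\mu_{r0}\ge U_R-\tau_1\tau_0 .$$
So $U_R\to M$. Neither $M$ nor the error terms depend on how ties in (3) are broken. Replacing $f_0$ by $-f_0$ handles $L_R$. $\square$

### A.2 Proposition 1

Let $f_t=\mathbf 1\{Y_t^*\le y_t\}$, so that $F(y_1,y_0)=\langle f_1,f_0\rangle$. Composition with $\pi_t$ preserves inner products, in one variable or in both. It therefore turns an expansion (3) of $\mathbf 1\{Y_t\le y_t\}$ into an expansion of $f_t$ with the same coefficients. So $L$, $U$ and $m_t$ may be computed from $f_1$ and $f_0$.

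Since $f_t$ takes values in $\{0,1\}$, we have $\iint f_t=\|f_t\|^2=\sum_r\mu_{rt}^2$ and
$$\max(f_1+f_0-1,\,0)\le f_1f_0\le\min(f_1,f_0). \tag{4}$$

For an infinite population, $m_t=\sum_r\mu_{rt}^2$, and letting $R\to\infty$ in Lemma 2 gives $L\le F\le U$.

For a population of size $N$, every eigenfunction of $f_t$ with a nonzero eigenvalue lies in the $N$-dimensional space of functions constant on each subinterval. So there are at most $N$ nonzero $\mu_{rt}$, and again $m_t=\sum_r\mu_{rt}^2$. Completing the corresponding $\phi_{rt}$ to an orthonormal basis of that space writes $f_t$ as the function $g_t$ of Lemma 1 with $R=N$. Hence $L\le F\le U$.

In both cases, integrating (4) gives the remaining bounds. $\square$

### A.3 Proposition 2

This deduction is AC's. With $f_t$ as in Section A.2 and $y_1-y_0=y$,
$$f_1(1-f_0)\le\mathbf 1\{Y_1^*-Y_0^*\le y\}\le1-f_0(1-f_1).$$
Integrating gives $m_1-F\le\Delta(y)\le1-m_0+F$. Insert $F\le\min(m_1,m_0,U)$ and optimize over $(y_1,y_0)$. $\square$

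### A.4 Proposition 3

Apply Lemma 2 to $f_t=Y_t^*$, which has the same coefficients in (3) as $Y_t$ by the argument of Section A.2. Then $\lim_R U_R\ge\langle f_1,f_0\rangle$, and so
$$\|S_R\|^2=\sum_{r\le R}\sigma_{r1}^2+\sum_{r\le R}\sigma_{r0}^2-2U_R\;\longrightarrow\;\|f_1\|^2+\|f_0\|^2-2\lim_RU_R\;\le\;\|f_1-f_0\|^2.$$
The claim follows from continuity of the norm if $S_R$ converges in $L^2$, and from Fatou's lemma if it converges almost everywhere. $\square$
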